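# Lottery Tickets in the Depth of a ResNet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random networks contain accurate subnetworks when their weights can be removed one by one. Structured pruning is much less understood, and we know of no approximation theorem for its coarsest form, the removal of whole layers. We prove that removing layers is enough in the Stable ResNets of Hayou et al. (2021). With uniform scaling and small $\varepsilon$, a Gaussian ResNet of width $D$ and depth $O(D^2\log(1/\varepsilon))$ contains, with high probability, an $\varepsilon$-approximation of any given bounded ReLU network with $D$ units. This depth is optimal. With a suitable decreasing scaling, one random ResNet of width $d+1$ converges to any continuous function of $d$ variables once its layers are thinned out, or merely reordered.

## 1 INTRODUCTION

The strong lottery ticket hypothesis says that pruning a large random network can replace training (Ramanujan et al., 2020). Malach et al. (2020) proved it for the removal of individual weights. Orseau et al. (2020) and Pensia et al. (2020) reduced the required overparameterization to a factor logarithmic in $1/\varepsilon$, where $\varepsilon$ is the error. Burkholz (2022) extended weight pruning to residual architectures.

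Scattered zeros save little computation, so one would like to remove larger structures. Whether the hypothesis survives, and at what cost, has remained largely open. For convolutional networks, da Cunha et al. (2023) obtain structured tickets with polynomial overparameterization. With one hidden layer, neuron pruning is no stronger than random features (Malach et al., 2020), and it needs $\Omega(1/\varepsilon)$ neurons to approximate a single ReLU (Ferré et al., 2026). These results suggest that structure has an exponential price.

The largest removable structure is a layer. Trained ResNets tolerate the deletion and reordering of layers (Veit et al., 2016), and layer deletion is used to compress language models (Gromov et al., 2024). We settle the strong lottery ticket hypothesis for this operation: it holds, and the cost is logarithmic in $1/\varepsilon$.

Our starting point is the idea of Hayou et al. (2021) of multiplying the residual branches by factors $\lambda_l$ with $\sum_l\lambda_l^2$ bounded. In the full network the random layers largely cancel, and this sum controls their effect. A selection of layers need not cancel, and can have an effect of order $\sum_l\lambda_l$. For both scalings proposed in that work, the second sum diverges. A Stable ResNet therefore supplies many small steps with which the hidden state can be steered over long distances.

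For the uniform scaling, we determine the depth needed for high accuracy up to a constant factor. The main tool is a non-commutative analogue of the random subset sum theorem of Lueker (1998). For decreasing scalings, we prove an analogue of Riemann's rearrangement theorem. All proofs are in the Appendix.

## 2 RESNET AND ITS SUBNETWORKS

### 2.1 Setup and Notations

We use the residual layers of Hayou et al. (2021), at finite width $D$:
$$F_l(y)=y+\lambda_l\,(W_l\phi(y)+B_l),\qquad y\in\mathbb R^D,\quad l\ge1.\tag{1}$$
Here $\phi$ is the coordinatewise ReLU. All parameters are independent, with $W_l^{ij}\sim\mathcal N(0,\sigma_w^2/D)$, $B_l^i\sim\mathcal N(0,\sigma_b^2)$ and $\sigma_w,\sigma_b>0$.

**Uniform scaling.** There are $L$ layers and $\lambda_l=L^{-1/2}$.

**Decreasing scaling.** There are infinitely many layers, $\lambda_l>0$ and $\sum_l\lambda_l^2<\infty$.

For $S=\{l_1<\dots<l_r\}$, the *subnetwork* $F_S$ is $F_{l_r}\circ\dots\circ F_{l_1}$. The retained weights and scaling factors are never modified.

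We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\mathbf 1=(1,\dots,1)$. Let $q=2+\log D$. The symbol $\|\cdot\|_q$ denotes the $\ell^q$ norm of a vector or the Schatten $q$-norm of a matrix. These lie between $1$ and $e$ times the sup norm and the operator norm respectively. Constants $c,C>0$ depend only on $\sigma_w,\sigma_b$.

**Definition 1 (Targets).** Let $1\le m\le D$ and $D\ge d+2$. The class $\mathcal T(d,D,m)$ consists of the functions from the unit ball of $\mathbb R^d$ to $[-1,1]$ computed by a ReLU network with at most $m$ hidden layers, one affine output unit, and all weights and biases in $[-1,1]$. The network has at most $D$ units, counting inputs and output. Each unit may read all units of earlier layers.

### 2.2 On the affine action of a layer

On the positive orthant, $F_l$ is affine. Suppose that the hidden vector for input $x$ is $a+Mv(x)$, for some feature map $v$ with values in $\mathbb R^D$. If these vectors all have positive coordinates, the layer keeps $v$ and replaces the *state* $(M,a)$ by
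$$g_l(M,a)=\big((I+\lambda_lW_l)M,\ (I+\lambda_lW_l)a+\lambda_lB_l\big).\tag{2}$$
Choosing a subnetwork then means choosing a subproduct of random affine maps. The use of a large shift to neutralize a ReLU is familiar from narrow networks (Hanin and Sellke, 2017).

## 3 UNIFORM SCALING

In this section all factors have the same value $\lambda$. We assume that
$$\lambda Dq^2\le c_*,\tag{3}$$
where $c_*$ is a sufficiently small constant.

### 3.1 Subset products and gates

**Definition 2 (Cell).** Let $M_0$ be invertible, $\|a_0\|_\infty\le8$ and $\tau\in[D^{-1/2},1]$. The cell with centre $(M_0,a_0)$ and scale $\tau$ is the convex body
$$\Omega=\big\{((I+E)M_0,\ a_0+\tau\xi):\ \|E\|_q\le\tfrac12,\ \|\xi\|_q\le\tfrac12\big\}.$$
We denote by $\nu$ the uniform probability measure on $\Omega$.

**Proposition 1 (Subset products).** *Fix a state in a cell $\Omega$ and a Borel set $U\subset\Omega$. Let*
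$$n\ge C\Big(\log\frac1{\nu(U)}+\frac D\lambda\log\frac1\lambda\Big).$$
*With probability at least $1-3e^{-c\lambda n/D}$, some subsequence of $g_1,\dots,g_{2n}$ takes the state into $U$ without leaving $\Omega$.*

Each additional bit of precision thus costs a constant number of layers, in every dimension. As in Lueker (1998), we follow the volume of a reachable set as the steps are revealed. Multidimensional subset sum theorems (Becchetti et al., 2022; da Cunha et al., 2023) do not apply here, because the maps (2) do not commute and the intermediate states are constrained. We instead view the layers as proposals of a random walk on $\Omega$. We bound the growth of the volume by the conductance method of Lovász and Simonovits (1993) and Lovász and Kannan (1999).

To create nonlinearities, we send the hidden vectors through the origin in such a way that only one layer acts nonlinearly on them.

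**Proposition 2 (Gate).** *Consider a window of consecutive layers, of a suitable odd length at most $C/\lambda$, and let $W$ be the weight matrix of its middle layer. With probability at least $3/4$, we have $\lambda\|W\|\le1/3$ and the window contains a set $S$ such that*
$$F_S(a_-+Pu)=a_++Q\,(u+\lambda W\phi(u))\qquad\text{for all }|u|\le\lambda^4.$$
*Here $a_\pm\in[2D^{-1/2},4D^{-1/2}]^D$, the matrices $P,Q$ have positive determinant, and $\|P^{\pm1}\|,\|Q^{\pm1}\|\le C$.*

### 3.2 Existence of layer tickets

We use a fixed embedding and readout, which pad the input with zeros and shift it into the positive orthant:
$$f_S(x)=F_S\big(7\cdot\mathbf 1+(x,0)\big)^D-7 .$$
The superscript selects the last coordinate.

**Theorem 1 (Layer tickets).** *Let $f\in\mathcal T(d,D,m)$ and $\varepsilon,\delta\in(0,1/2]$. Consider the ResNet (1) with uniform scaling and depth*
$$L\ \ge\ CD^2\Big(\log\frac1\varepsilon+m^2\log^4\frac D\delta\Big).$$
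*With probability at least $1-\delta$, some $S\subset\{1,\dots,L\}$ satisfies $\sup_{|x|\le1}|f_S(x)-f(x)|\le\varepsilon$.*

*The same conclusion holds for any constant scaling $\lambda$ satisfying (3), provided that*
$$L\ \ge\ C\Big(D^2\log\frac1\varepsilon+\frac{mD}\lambda\log\frac1\lambda\,\log\frac1{\lambda\delta}\Big).\tag{4}$$

The proof uses one gate for each hidden layer of the target. Before a layer with $k$ units, only $k$ rows of the state need high precision, at a cost of order $kD\log(1/\varepsilon)$. This is why the leading term does not depend on $m$.

### 3.3 Optimality

**Proposition 3 (Lower bound).** *Let $D\ge8$, $d\le D/2$ and $m\ge2$. Consider a random network with $L$ removable layers, of any width, scaling and weight distribution. Suppose that each $f\in\mathcal T(d,D,m)$ is within uniform distance $\varepsilon$ of a subnetwork with probability at least $1/2$. Then*
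$$L\ge\lfloor D/8\rfloor^2\log_2\frac1{D^3\varepsilon}-1 .$$

In this range, the smallest sufficient depth is therefore $\Theta(D^2\log(1/\varepsilon))$ whenever $\log(1/\varepsilon)\ge m^2\log^4D$. The proof is a counting argument, as in Pensia et al. (2020).

## 4 DECREASING SCALING

We now use the Gaussian input layer of Hayou et al. (2021), $y_0(x)=W_0x+B_0$ with $W_0^{ij}\sim\mathcal N(0,\sigma_w^2/d)$. For a sequence $\mathbf l=(l_1,l_2,\dots)$ of distinct positive integers, let
$$f_{\mathbf l,n}(x)=\big(F_{l_n}\circ\dots\circ F_{l_1}(y_0(x))\big)^D .$$
In the natural order, the hidden vectors form a martingale with
$$\mathbb E|y_l|^2\le(1+\sigma_w^2\lambda_l^2)\,\mathbb E|y_{l-1}|^2+D\sigma_b^2\lambda_l^2 .$$
They therefore converge almost surely for each input. The next result shows that a change of order can produce any continuous limit.

**Theorem 2 (Rearrangement).** *Assume $\sum_l\lambda_l^2<\infty$, $\sum_l\lambda_l=\infty$ and $D\ge d+1$. Almost surely, the following hold for every compact $K\subset\mathbb R^d$ and every continuous $f:K\to\mathbb R$.*

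- *There is an increasing sequence $\mathbf l$ such that $f_{\mathbf l,n}\to f$ uniformly on $K$.*
- *There is a permutation $\mathbf l$ of all the positive integers such that $f_{\mathbf l,n}\to f$ uniformly on $K$.*

The scaling $\lambda_l=1/(\sqrt l\log(l+1))$ of Hayou et al. (2021) satisfies both summability assumptions.

The proof approximates by flows, as in Li et al. (2023). Cai (2024) showed that a designed finite set of maps, composed with repetitions, is universal. Cai et al. (2025) obtained universality in one variable by permuting weights within a layer. In Theorem 2 the dimension is arbitrary, the layers are random, and the permutation uses each of them exactly once.

**Proposition 4 (Sharpness).** *Assume $\sum_l\lambda_l^2<\infty$, and let $K$ be compact with nonempty interior.*

- *If $\sum_l\lambda_l<\infty$, then almost surely both conclusions of Theorem 2 fail for some $f$.*
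- *If $D\le d$, then almost surely the first conclusion fails for some $f$.*

## 5 CONCLUSION

Deleting whole layers of a random Stable ResNet is enough to approximate ReLU networks, at a cost of a constant number of layers per bit of a densely connected target. With a decreasing scaling, the order of the layers alone can encode any continuous function.

These are existence results, and we give no efficient way to find the subnetworks. Theorem 1 relies on the shifted embedding. Its optimality concerns the number of layers: the host has about $LD^2$ weights, more than weight pruning requires. We leave open the depth needed for reordering in a finite network.

# Appendix

## A0 Mathematical preliminaries

We use the standard Gaussian bound $\mathbb E\|W_l\|^4\le C$. The constant $c_*$ in (3) is chosen after the constants in the estimates below.

**Lemma A1 (Inward steps).** *Let $X$ be a vector of $\mathbb R^D$ or a $D\times D$ matrix, with $\|X\|_q\le1/2$. There is $J$ with $|J|\ge D^{-1/2}$ such that $\|X+Y\|_q\le1/2$ whenever*
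$$\|Y\|_q\le\tfrac14\qquad\text{and}\qquad\langle J,Y\rangle\le-4q\|Y\|_q^2 .$$

*Proof.* Take $J$ of dual norm one with $\langle J,X\rangle=\|X\|_q$. The dual norm is at most $\sqrt D|J|$, so $|J|\ge D^{-1/2}$. For $q\ge2$, the smoothness inequality of Ball et al. (1994) gives
$$\|X+Y\|_q^2+\|X-Y\|_q^2\le2\|X\|_q^2+2(q-1)\|Y\|_q^2 .$$
Since $\|X-Y\|_q^2\ge\langle J,X-Y\rangle^2$, we obtain
$$\|X+Y\|_q^2\le\|X\|_q^2+2\|X\|_q\langle J,Y\rangle+2q\|Y\|_q^2 .$$
This proves the claim if $\|X\|_q\ge1/4$. Otherwise the triangle inequality does. ∎

The next inequality is of a known type (Bobkov, 1999; Lovász and Kannan, 1999).

**Lemma A2 (Isoperimetry).** *Let $\nu$ be uniform on a convex body $\Omega$, partitioned into Borel sets $S_1,S_2,S_3$. If $\operatorname{dist}(S_1,S_2)>t\operatorname{diam}\Omega$ with $0<t<1$, then*
$$\nu(S_3)\ge t\,\nu(S_1)\log(1/\nu(S_1)).$$

*Proof.* For compact $A\subset S_1$, the set $(1-t)A+t\Omega$ lies in $S_1\cup S_3$. By the Brunn–Minkowski inequality, its measure is at least $\nu(A)^{1-t}$. Inner regularity gives $\nu(S_1)+\nu(S_3)\ge\nu(S_1)^{1-t}$. Now use $e^z\ge1+z$. ∎

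## A1 Proof of Proposition 1

Right multiplication of $M$ by $M_0^{-1}$ commutes with (2), so we may take $M_0=I$. Identify a state with the matrix
$$H=\begin{pmatrix}M&\rho a\\0&1\end{pmatrix},\qquad\rho=\frac{\sigma_w}{\sigma_b\sqrt D}.$$
These matrices form an affine space of dimension $p=D(D+1)$, which we equip with the Frobenius metric. On $\Omega$ we have $\|H^{\pm1}\|\le C$, and $\operatorname{diam}\Omega\le C\sqrt D$.

Let $s=\lambda\sigma_w/\sqrt D$. A layer acts by $H\mapsto gH$ with $g=I+sG$, where the first $D$ rows of $G$ are standard Gaussian and the last row is zero. The density of $H'=gH$ is
$$\kappa(H,H')=(2\pi s^2)^{-p/2}\,|\det H|^{-D}\,e^{-|G|^2/2},\qquad G=(H'H^{-1}-I)/s .$$
The map $H\mapsto gH$ multiplies volumes by $|\det g|^{D+1}$. Call $g$ *tame* if this factor lies in $[1/2,2]$. Define the symmetric function
$$\tilde\kappa(H,H')=\min\{\kappa(H,H'),\kappa(H',H)\}\;\mathbb 1\{H'H^{-1}\text{ is tame}\}.$$

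**Lemma A3 (One step).** *There is a constant $c_0>0$ such that, for $H,H_1,H_2\in\Omega$:*

1. $\int_\Omega\kappa(H,\cdot)\ge c_0$;
2. $\int(\kappa-\tilde\kappa)(H,\cdot)\le C\lambda D$;
3. $\int|\kappa(H_1,\cdot)-\kappa(H_2,\cdot)|\le C|H_1-H_2|/s$.

*Proof.* (1) The cell coordinates $E$ and $\xi$ receive the increments $Y=\lambda WM$ and $Y'=\lambda(Wa+B)/\tau$. Let $J,J'$ be given by Lemma A1 for $E,\xi$.

The centred Gaussian $\langle J,Y\rangle$ has standard deviation $s|JM^\top|\ge c\lambda/D$. Also $\|Y\|_q\le C\lambda$ with probability at least $0.99$. By (3), the conditions of Lemma A1 hold for $Y$ with probability at least $0.4$.

Since $|a|\le C\sqrt D$, we have $\langle J',Wa\rangle\le C_1|J'|$ with probability at least $0.9$, for a constant $C_1$. Independently of $W$, the event $\langle J',B\rangle\le-(C_1+1)|J'|$ has a constant probability $c_1>0$. All three events hold together with probability at least $0.3c_1$, and then
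$$\langle J',Y'\rangle\le-\lambda/(\tau\sqrt D).$$
By Markov's inequality, $\|Y'\|_q\le C\lambda\sqrt q/\tau$ outside an event of probability $0.1c_1$. Since $\lambda q^2\sqrt D/\tau\le c_*$, the conditions of Lemma A1 then hold for $Y'$ too. Take $c_0=0.2c_1$.

(2) The event $s\|G\|\le1/2$ fails with probability at most $C\lambda^2$. On this event, the reverse step corresponds to
$$G'=(g^{-1}-I)/s=-G+sG^2-s^2G^3g^{-1},$$
and
$$\log\frac{\kappa(H,H')}{\kappa(H',H)}=D\log\det g+\tfrac12\big(|G'|^2-|G|^2\big).$$
Expanding both terms gives
$$D|\log\det g|\le sD|\operatorname{tr}G|+Cs^2D^2\|G\|^2,$$
$$\big||G'|^2-|G|^2\big|\le2s|\operatorname{tr}(G^\top G^2)|+Cs^2D\|G\|^4 .$$
The polynomial $\operatorname{tr}(G^\top G^2)$ is odd, hence centred. By the Gaussian Poincaré inequality, its variance is at most $CD\,\mathbb E\|G\|^4\le CD^3$. Both right-hand sides therefore have expectation at most $C(sD^{3/2}+s^2D^3)\le C\lambda D$. This bounds the mass lost by taking the minimum. By Markov's inequality, it also bounds the probability that $g$ is not tame.

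(3) Under $\kappa(H_i,\cdot)$, the $D$ random rows are independent Gaussians with covariance $s^2H_i^\top H_i$, centred at the rows of $H_i$. Since $\|H_i^{\pm1}\|\le C$, the Kullback–Leibler divergence is at most $C(s^{-2}+D)|H_1-H_2|^2$. Use $D\le Cs^{-2}$ and Pinsker's inequality. ∎

Put $\theta=\lambda/D$. For $\omega\in(0,1)$, let $\bar\omega=\min(\omega,1-\omega)$ and
$$\Phi(\omega)=\bar\omega\,\min\{1,\ \theta\log(e/\bar\omega)\}.$$

**Lemma A4 (Conductance).** *If $A\subset\Omega$ is Borel and $0<\nu(A)<1$, then*
$$\int_{\Omega\setminus A}\int_A\tilde\kappa(H,H')\,dH'\,\nu(dH)\ge c\,\Phi(\nu(A)).$$

*Proof.* By symmetry, assume $\omega=\nu(A)\le1/2$. By Lemma A3, there is $c_2>0$ such that
$$\int_\Omega\min\{\tilde\kappa(H_1,\cdot),\tilde\kappa(H_2,\cdot)\}\ge c_0/2\qquad\text{whenever }|H_1-H_2|\le c_2s .$$
Let $S_1$ consist of the points of $A$ that send $\tilde\kappa$-mass less than $c_0/4$ to $\Omega\setminus A$. Define $S_2\subset\Omega\setminus A$ symmetrically, and let $S_3$ be the rest of $\Omega$. The last display implies $\operatorname{dist}(S_1,S_2)\ge c_2s$. By symmetry of $\tilde\kappa$, the integral in the statement is at least $c_0\nu(S_3)/8$.

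If $\nu(S_1)\le\omega/2$, then $\nu(S_3)\ge\omega/2$. Otherwise, Lemma A2 with $t=c\theta$ gives $\nu(S_3)\ge c\theta\omega\log(1/\omega)$. ∎

*Proof of Proposition 1.* We reveal the last $n$ layers in reverse order. Let $U_0=U$. For $j<n$, put
$$U_{j+1}=U_j\cup\{H\in\Omega:\ g_{2n-j}H\in U_j\}$$
if $g_{2n-j}$ is tame, and $U_{j+1}=U_j$ otherwise. From every point of $U_n$, a subsequence of these layers leads to $U$ within $\Omega$.

Let $\omega_j=\nu(U_j)$ and $\Delta_j=(\omega_{j+1}-\omega_j)/\Phi(\omega_j)$, with $\Delta_j=1$ if $\omega_j=1$. Tameness gives $\omega_{j+1}-\omega_j\le2\bar\omega_j$, so $0\le\Delta_j\le2/\theta$. By Lemma A4, the conditional mean of $\Delta_j$ given the revealed layers is at least a constant $c_3\in(0,1]$.

Since $e^{-z}\le1-z/2$ on $[0,1]$, the conditional mean of $e^{-\theta\Delta_j/2}$ is at most $e^{-c_3\theta/4}$. Hence
$$\mathbb P\Big(\sum_{j<n}\Delta_j\le c_3n/4\Big)\le e^{-c_3\theta n/8}.\tag{A1}$$

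On $[\omega_j,\omega_{j+1}]$ we have $\Phi\le3\Phi(\omega_j)$. For any $\Lambda>0$, the inequality $\omega_n\le1-e^{-\Lambda}$ therefore implies
$$\sum_{j<n}\Delta_j\le3\int_{\nu(U)}^{1-e^{-\Lambda}}\frac{d\omega}{\Phi(\omega)}\le3\Big(\log\frac1{\nu(U)}+\Lambda+\frac2\theta\log\frac1\theta\Big).\tag{A2}$$

Among the first $n$ layers, keep only the first one that maps the starting state into $\Omega$. It exists with probability at least $1-(1-c_0)^n$. Given that it exists, the resulting state is independent of $U_n$, and its density with respect to $\nu$ is at most
$$c_0^{-1}\operatorname{vol}(\Omega)\,s^{-p}\,2^{D^2}\le(C_2/s)^p .$$

Take $\Lambda=p\log(C_2/s)+\theta n$. Since $p\le C/\theta$ and $\theta$ is small, the assumption on $n$ makes the right-hand side of (A2) at most $c_3n/4$. Outside the event in (A1), we thus have $\nu(\Omega\setminus U_n)\le e^{-\Lambda}$. The state then misses $U_n$ with probability at most $e^{-\theta n}$. Adding the three failure probabilities completes the proof. ∎

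## A2 Proof of Proposition 2

Let $\mu=\sigma_b\,\mathbb P(\lambda\|W\|\le1/3)/\sqrt{2\pi}$, which is at least a positive constant, and let $n=\lceil3/(\mu\lambda)\rceil$. Label the window by $-n,\dots,n$. Keep layer $0$. Keep a layer $l\ne0$ when
$$\lambda\|W_l\|\le1/3\qquad\text{and}\qquad l\,\langle\mathbf 1,B_l\rangle>0,$$
and let $\chi_l$ be the indicator of this event. Then
$$\mathbb E[\chi_lW_l]=0,\qquad\mathbb E[\chi_lB_l]=\operatorname{sign}(l)\,\mu D^{-1/2}\mathbf 1 .$$

The retained layers with $l\neq0$ are invertible. There is thus a unique trajectory whose input to layer $0$ is the origin. Write $z_l$ for its value after position $l$, so that $z_{-1}=0$. Set $a_-=z_{-n-1}$ and $a_+=z_n$.

*Endpoints.* For $l<0$, the vector $z_l$ is independent of layer $l$, and
$$z_{l-1}=z_l-\lambda\chi_lB_l-\lambda\chi_lW_l\phi(z_l)+r_l,$$
where
$$|r_l|\le\lambda\|W_l\|\,|z_l-z_{l-1}|\le\tfrac32\lambda^2\|W_l\|\big(\|W_l\||z_l|+|B_l|\big).$$
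Let $Z=\max_{l<0}(\mathbb E|z_l|^2)^{1/2}$, which is finite. The partial sums of the three types of increments have the following bounds in $L^2$:

- the bias terms give at most $n\lambda\mu+C\lambda\sqrt{nD}\le C$;
- the weight terms are martingale differences in decreasing order of $l$, and give at most $C\sqrt\lambda\,Z$;
- the remainders give at most $C\lambda(Z+\sqrt D)$.

It follows that $Z\le C$. Moreover, $a_-$ differs from $-\lambda\sum_{l<0}\chi_lB_l$ by at most $C\sqrt\lambda$ in $L^2$.

Each coordinate of this last sum has mean $(3+O(\lambda))D^{-1/2}$ and is sub-Gaussian with variance proxy $C\lambda$. With probability at least $0.98$, all coordinates of $a_-$ are therefore within $C\sqrt{\lambda q}$ of $3D^{-1/2}$. By (3), they lie in the required interval.

The same argument applies to $a_+$. In that direction there are no remainders, and the initial term $z_0=\lambda B_0$ has $L^2$ norm at most $C\sqrt\lambda$.

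*Margins.* For $l\ge0$, each coordinate of $F_l(z_{l-1})$ has density at most $C/\lambda$, because of the bias. For $l<0$ and $\lambda\|W_l\|\le1/3$, write
$$F_l^{-1}(z_l)=T_l^{-1}(z_l-\lambda B_l),\qquad T_l=\mathrm{id}+\lambda W_l\phi .$$
The map $T_l^{-1}-\mathrm{id}$ is $\frac12$-Lipschitz. Coordinate $i$ of $F_l^{-1}(z_l)$ thus decreases in $B_l^i$ at rate at least $\lambda/2$, and also has conditional density at most $C/\lambda$.

A union bound shows that, with probability at least $1-CnD\lambda^2\ge0.99$, every input coordinate of every retained layer $l\ne0$ exceeds $\lambda^3$ in absolute value.

*Local form.* With probability at least $0.98$, we have $\lambda\|W\|\le1/3$ and $\lambda\sum_l\|W_l\|\le C$. All partial compositions of the retained layers, and their inverses, are then $C$-Lipschitz.

If $|u|\le\lambda^4$, the trajectory entering layer $0$ at $u$ stays within $C\lambda^4<\lambda^3$ of $(z_l)$. Each retained layer $l\ne0$ therefore acts on it as a fixed affine map. Its linear part is $I+\lambda W_l\Pi_l$, for a coordinate projection $\Pi_l$, and has positive determinant. Let $P^{-1}$ and $Q$ be the ordered products of these matrices over $l<0$ and $l>0$. They have the stated properties. ∎

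## A3 Proof of Theorem 1

We first chain cells together. Consider a piecewise smooth path $(M_t,a_t,\tau_t)$ of cell parameters. Call it *safe* for a feature map $v$ if
$$\min_i a_t^i\ge\tau_t+2\sup_x|M_tv(x)|\qquad\text{for all }t .$$
In every cell along such a path, all hidden vectors are positive, so (2) is the true action of the layers. Define the *length* of the path as
$$\int\Big(\|\dot M_tM_t^{-1}\|+\frac{\|\dot a_t\|_\infty+|\dot\tau_t|}{\tau_t}\Big)dt .$$

**Lemma A5 (Transport).** *Start at the initial centre of a safe path of length at most $\ell$, where $\ell\ge1$. Let $U$ be a Borel subset of its final cell. Outside an event of probability $C\ell\lambda^3\delta$, the set $U$ is reached by a subnetwork of a window of*
$$C\Big(\ell\,\frac D\lambda\log\frac1{\lambda\delta}+\log\frac1{\nu(U)}\Big)$$
*fresh layers.*

*Proof.* Cut the path into at most $C\ell$ pieces of length at most $1/200$. Consecutive endpoints satisfy
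$$\|M_iM_{i+1}^{-1}-I\|\le\tfrac1{100},\qquad\|a_{i+1}-a_i\|_\infty\le\tfrac{\tau_i}{100},\qquad\tau_i\le2\tau_{i+1}.$$
Hence cell $i$, shrunk by a factor $10$ about its centre, lies in cell $i+1$. The shrunken cell has relative measure $10^{-p}$, and $p\le CD/\lambda$.

Apply Proposition 1 on disjoint windows, first to each shrunken cell and finally to $U$. Taking each window of length at least $C(D/\lambda)\log(1/(\lambda\delta))$ makes its failure probability at most $\lambda^3\delta$. ∎

We will also use a consequence of the polar decomposition. If $\det A>0$ and $\|A^{\pm1}\|\le\Gamma$, then $A$ is joined to $I$ by a path of length at most $\pi+\log\Gamma$, along which the norm stays at most $\Gamma$.

*Proof of Theorem 1.* Assume (3) and (4). Set
$$\tau_0=D^{-1/2},\qquad\eta=\lambda^{10}(2D)^{-m-1},\qquad\varepsilon_1=\varepsilon\eta .$$
Number the input and hidden units of the target in order of layers. They occupy at most $D-1$ indices.

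We construct a copy of the target whose hidden weights and biases are perturbed by at most $\varepsilon_1$. At each stage, $v(x)$ lists the units of this copy computed so far, followed by zeros. By induction, the units of layer $i$ have size at most $(2D)^i$ and differ from the original ones by at most $\varepsilon_1(2D)^i$. In particular,
$$\eta|v(x)|\le\lambda^{10}.\tag{A3}$$

*Step 1: choosing the gates.* Consider one hidden layer of the target. Let $\mathcal J$ be its index set, $k=|\mathcal J|$, and $\mathcal I$ the set of earlier indices. Let $R$ be the identity matrix with the weights of this layer inserted in the block $\mathcal J\times\mathcal I$. Then $\det R=1$ and $\|R^{\pm1}\|\le2D$.

Let $\Pi$ be the projection on the coordinates outside $\mathcal J$. A set used as a subscript of a matrix selects columns. For a window as in Proposition 2, consider
$$X=(I+\lambda W\Pi)R_{\mathcal I},\qquad N=[\,X,\ \lambda W_{\mathcal J}\,].$$
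The matrix $X$ is independent of $W_{\mathcal J}$. For each column of $W_{\mathcal J}$, its distance to the span of the other columns of $N$ therefore dominates the absolute value of a $\mathcal N(0,\sigma_w^2/D)$ variable. With probability at least $3/4$, all these distances exceed $cD^{-3/2}$.

If the event of Proposition 2 also holds, then for all vectors $\alpha,\beta$,
$$|X\alpha+\lambda W_{\mathcal J}\beta|\ge\max\big\{c\lambda D^{-2}|\beta|,\ \tfrac23|\alpha|-\tfrac13|\beta|\big\}.$$
By (3), this gives
$$\sigma_{\min}(N)\ge2\lambda^3.\tag{A4}$$

A window thus provides a gate satisfying (A4) with probability at least $1/2$. For each hidden layer, reserve $\lceil\log_2(2m/\delta)\rceil$ such windows and keep one successful gate. All gates exist with probability at least $1-\delta/2$.

Before each group of gate windows, and after the last one, reserve a transport window. Its deterministic length is given by Lemma A5 and the bounds below. From now on we condition on all gate windows. The transport windows remain independent, with their original law.

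*Step 2: approaching a gate.* Let $b$ be the bias vector of the current target layer. Define $r\in\mathbb R^D$ by $r_{\mathcal J}=\eta b$ and $r_i=\lambda^5$ for $i\notin\mathcal J$. Let $U$ be the set of states $(\eta P\tilde R,\ a_-+P\tilde r)$ such that, for all $j$,
$$|\tilde R_{ij}-R_{ij}|\le\varepsilon_1,\quad|\tilde r_i-r_i|\le\eta\varepsilon_1\qquad(i\in\mathcal J),$$
$$|\tilde R_{ij}-R_{ij}|\le\lambda^6,\quad|\tilde r_i-r_i|\le\lambda^6\qquad(i\notin\mathcal J).$$
This set lies in the cell with centre $(\eta PR,\ a_-+Pr)$ and scale $\tau_0$. Its cell coordinates are
$$E=P(\tilde R-R)R^{-1}P^{-1},\qquad\xi=P(\tilde r-r)/\tau_0 .$$
The first map preserves volume, and the second has Jacobian at least $C^{-D}$. In the coordinates $(E,\xi)$, the cell has volume at most one. Hence
$$\log\frac1{\nu(U)}\le C\Big(D^2\log\frac1\lambda+kD\log\frac1{\varepsilon_1}\Big).\tag{A5}$$

The initial state is $(I,7\cdot\mathbf 1)$, with $v=(x,0)$ and $\tau=1$. Take the path that first shrinks $M$ to $\eta I$, and then decreases $\tau$ to $\tau_0$ with $a=7\tau\mathbf 1$. It is safe and has length at most $Cm\log(1/\lambda)$.

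Call a state *regular* if
$$\det M>0,\qquad\|(M/\eta)^{\pm1}\|\le\lambda^{-4},\qquad a\in[\tfrac32\tau_0,7\tau_0]^D .$$
Two regular states are joined by a path of scale $\tau_0$ and length at most $C\log(1/\lambda)$. To obtain it, move $a$ along a segment and $M/\eta$ along polar paths through $I$. This path is safe, since $|M_tv|\le\lambda^6$ by (A3).

The end of the initial path and the centre of the cell above are regular. Step 3 shows that the state after a gate is regular too. Lemma A5 therefore takes us into $U$ before each gate.

*Step 3: crossing the gate.* For a state in $U$, the hidden vector is $a_-+Pu$ with $u=\eta\tilde Rv+\tilde r$. By (A3), $|u|\le\lambda^4$ and $u_i>0$ for $i\notin\mathcal J$. The gate returns
$$a_++Q\big((I+\lambda W\Pi)u+\lambda W_{\mathcal J}\,\phi(u_{\mathcal J})\big).$$
Define the new features by $v_{\mathcal J}=\phi(u_{\mathcal J})/\eta$. They form the next target layer, with parameters perturbed by at most $\varepsilon_1$. The new hidden vector is exactly $a'+M'v$, where
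$$a'=a_++Q(I+\lambda W\Pi)\tilde r,\qquad M'=\eta Q\,\big[\,(I+\lambda W\Pi)\tilde R_{\mathcal I},\ \lambda W_{\mathcal J},\ O\,\big].$$

The block $O$ multiplies features that are still zero, so it is arbitrary. It has at least one column. Choose its columns orthonormal, orthogonal to the preceding columns, and oriented so that $\det M'>0$.

The first two blocks differ from $N$ by at most $2D\lambda^6\le\lambda^3$ in norm. By (A4), the singular values of $M'/\eta$ lie in $[c\lambda^3,CD]$. Also $|a'-a_+|\le C\lambda^4$. The new state is therefore regular.

*Step 4: the output.* Let $w,b$ be the weights and bias of the output unit. After the last gate,
$$|w\cdot v(x)+b-f(x)|\le\varepsilon_1(2D)^{m+1}=\varepsilon\lambda^{10}.$$
In particular $|w\cdot v|\le2.1$. Let $R$ now be the identity with $w$ inserted in its last row, and recall that $v_D=0$. Follow these paths in order:

- go to the regular state $(\eta R,7\tau_0\mathbf 1)$;
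- increase $\tau$ to $1$, with $a=7\tau\mathbf 1$;
- multiply the last row of $M$ by a factor increasing from $1$ to $1/\eta$;
- move $a^D$ from $7$ to $7+b$.

On the last two pieces, $|Mv|\le2.2$ and $\min_ia^i\ge6$. The whole path is thus safe, and its length is at most $Cm\log(1/\lambda)$.

In the final cell, let $U$ be the set where $|E_{ij}|$ and $|\xi_i|$ are at most $\lambda^6$ for $i<D$, and at most $\varepsilon_1$ for $i=D$. It satisfies (A5) with $k=1$. For a state in $U$,
$$|f_S(x)-f(x)|\le\varepsilon\lambda^{10}+(2.2\sqrt D+1)\,\varepsilon_1\le\varepsilon .$$

*Step 5: counting layers.* Each path and each set $U$ is determined by the gates and the earlier transport windows. Lemma A5 therefore applies conditionally.

The total length of the paths is at most $Cm\log(1/\lambda)$. Since $m\le D$, all transports succeed outside an event of probability $\delta/2$. The values of $k$ in (A5) sum to at most $D$, and
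$$\log(1/\varepsilon_1)\le\log(1/\varepsilon)+Cm\log(1/\lambda).$$
The total number of reserved layers is thus bounded by the right-hand side of (4). Any remaining layers are deleted.

Finally, let $\lambda=L^{-1/2}$. For a large enough constant, $L\ge Cm^2D^2\log^4(D/\delta)$ makes $\sqrt L$ exceed any prescribed constant multiple of $mD\log^2(L/\delta)$. Together with $L\ge CD^2\log(1/\varepsilon)$, this implies (3) and (4). ∎

## A4 Proof of Proposition 3

Let $k=\lfloor D/8\rfloor$ and $t_j=j/(k+1)$. Fix an array $\zeta\in[0,1/(k+1)]^{k\times k}$. Let $h_j$ be the piecewise linear function on $[-1,1]$ that vanishes on $[-1,0]$ and at the points $i/k$, and equals $1-\zeta_{ij}$ at $(2i-1)/(2k)$. It is a combination of $2k$ shifted ReLUs, the same for all $j$, with coefficients at most $4k$ in absolute value. The function
$$f_\zeta(x)=\sum_{j=1}^k\phi\Big(\frac{h_j(x_1)-t_j}{4k}\Big)$$
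uses $3k\le D-d-1$ hidden units and belongs to $\mathcal T(d,D,2)$.

At the point located a fraction $t_{j+1}$ along the $i$-th rising interval,
$$4k\,f_\zeta=\sum_{j'\le j}\big((1-\zeta_{ij'})\,t_{j+1}-t_{j'}\big).$$
Restrict the entries of $\zeta$ to a grid of spacing $12k^2\varepsilon$. For two distinct arrays, choose a row $i$ in which they differ, and the first differing index $j$ in that row. The last display shows that the two functions are at distance at least $3\varepsilon$.

There are at least $(D^3\varepsilon)^{-k^2}$ arrays. By averaging, some realization of the random network approximates at least half of the corresponding functions. Each of its $2^L$ subnetworks approximates at most one. ∎

## A5 Stable ResNet with decreasing scaling

### A5.1 Proof of Theorem 2

We work on the event where the following three properties hold.

1. The first $D-1$ rows of $W_0$ have rank $d$.
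2. The numbers $\beta_l=\lambda_l(\|W_l\|+|B_l|)$ tend to zero.
3. For every nonempty open set $\mathcal O$ of parameters, $\sum_l\lambda_l\mathbb 1\{(W_l,B_l)\in\mathcal O\}=\infty$.

This event has probability one. The first property uses $D-1\ge d$, and the second follows from $\mathbb E\sum_l\beta_l^2<\infty$. For the third, it suffices to consider a countable base of open sets. For each of them, the series of expectations diverges, while the centred series converges almost surely because $\sum_l\lambda_l^2<\infty$.

Write a hidden map $y:K\to\mathbb R^D$ as $(u,z)$, where $z$ is the last coordinate. Call it *faithful* if it is Lipschitz and $|u(x)-u(x')|\ge\alpha|x-x'|$ for some $\alpha>0$. By property 1, $y_0$ is faithful.

A *plan* is a finite concatenation of flows of the following types:

- a translation, $\dot u=b$ and $\dot z=0$;
- an affine flow, $\dot u=Au+b$ and $\dot z=0$, along which $u$ stays strictly positive on $K$;
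- a shear, $\dot u=0$ and $\dot z=\alpha\phi(u^1)$.

Each is a flow of $\dot y=W\phi(y)+B$ for some $(W,B)$.

Every orientation-preserving affine map of $u$ is realized by a plan without shears. Indeed, by the polar decomposition its linear part is a product of two matrix exponentials. Translate by $R\mathbf 1$ for a large $R$, run the two linear flows about the point $R\mathbf 1$, and translate again.

**Lemma A6 (Tracking).** *Consider a plan started at a faithful map. For all $N$ and $\eta>0$, there is a finite increasing sequence of layers beyond $N$ with the following properties.*

- *Every intermediate map is uniformly within $\eta$ of a map on the planned trajectory.*
- *The final map is faithful and uniformly within $\eta$ of the planned endpoint.*
- *If the plan has no shears, the difference between these two maps is also $\eta$-Lipschitz.*

*Proof.* Fix $\gamma>0$. For each piece of the plan, with parameters $(W,B)$, select new layers satisfying $\lambda_l\le\gamma$ and $\|W_l-W\|+|B_l-B|\le\gamma$. By property 3, we can make their scaling factors sum to within $\gamma$ of the duration of the piece.

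These layers form an Euler scheme for a Lipschitz vector field, with a perturbation of order $\gamma$. By Grönwall's inequality, the scheme converges uniformly to the planned trajectory as $\gamma\to0$. The Lipschitz constants of the intermediate maps stay bounded independently of $\gamma$.

For small $\gamma$, positivity holds during the affine pieces. On every piece, the difference $\Delta u=u(x)-u(x')$ is therefore updated by
$$\Delta u\mapsto(I+\lambda_lA)\Delta u+O(\lambda_l\gamma|x-x'|),$$
with $A=0$ for translations and shears. The product of the matrices $I+\lambda_lA$ converges to the invertible linear part of the plan. Hence $u$ converges in Lipschitz seminorm, and the final map is faithful for small $\gamma$.

Without shears, each update of $z(x)-z(x')$ is $O(\lambda_l\gamma|x-x'|)$. This gives the last claim. ∎

We now describe two operations on a faithful map. Sup norms are taken over $K$.

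*Correction.* Since $u$ is injective, $f-z$ is a continuous function of $u$. By Leshno et al. (1993), finite combinations of ReLU units are uniformly dense on compact sets. Choose
$$h=\sum_i\alpha_i\,\phi(w_i\cdot u+b_i)\qquad\text{with}\qquad\|z+h-f\|_\infty\le\eta .$$
We may assume $w_i\ne0$, and $w_i>0$ if $D=2$, because affine functions on a compact set are combinations of such units. Each $w_i$ is then the first row of a matrix with positive determinant.

To add a multiple of the $i$-th term to $z$, change $u$ affinely so that its first coordinate is $w_i\cdot u+b_i$, apply a shear, and undo the change. Repeat $R$ times a plan that adds $h/R$ in this way. For large $R$, the planned output stays within $\eta$ of the segment from $z$ to $z+h$.

Lemma A6 now gives layers along which the output error is at most $\|z-f\|_\infty+3\eta$. At the end, the map is faithful and the error is at most $2\eta$.

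*Insertion of a prescribed layer $l$.* Use a plan without shears to dilate $u$ and move it into the open negative orthant. By Lemma A6, we can arrange that the output moves by at most $\eta$ throughout, and that the resulting map satisfies
$$u<0,\qquad|u(x)-u(x')|\ge\big(1+\beta_l\operatorname{Lip}(z)\big)|x-x'| .$$
Now apply $F_l$. Since $\phi(y)=(0,\phi(z))$, the layer changes $u$ by a map with Lipschitz constant at most $\beta_l\operatorname{Lip}(z)$. The result is therefore faithful. The output changes by at most $\beta_l(1+\|z\|_\infty)$.

*Conclusion.* For the first statement, perform corrections with $\eta=1/j$ for $j=1,2,\dots$, always using layers beyond all those already chosen. The errors at the ends of the rounds tend to zero, and so do the errors within the rounds.

For the second statement, follow the $j$-th correction by the insertion of the smallest unused index, again with $\eta=1/j$. This index is at least $j$, and every layer is eventually used exactly once. During and after the insertion, the error is at most
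$$3/j+(4+\|f\|_\infty)\sup_{l\ge j}\beta_l ,$$
which tends to zero by property 2. During the next correction, it increases by at most $3/(j+1)$. Hence $f_{\mathbf l,n}\to f$ uniformly. ∎

### A5.2 Proof of Proposition 4

If $\sum_l\lambda_l<\infty$, then $\|W_0\|\prod_l(1+\lambda_l\|W_l\|)$ is almost surely finite. It bounds the Lipschitz constant of every $f_{\mathbf l,n}$ and of every uniform limit of such functions. This proves the first claim.

Now let $D\le d$. Almost surely there is $N$ such that $\lambda_l\|W_l\|<1$ for all $l>N$, so that these layers are homeomorphisms of $\mathbb R^D$. The finitely many maps $F_S\circ y_0$ with $S\subset\{1,\dots,N\}$ are piecewise affine. Choose a closed ball in $K$ on which they are all affine.

On this ball, every subnetwork is an affine map followed by a homeomorphism. If the affine map is not injective, the output is constant along a family of parallel lines. If it is injective, then $D=d$ and the output is an open map on the interior of the ball. In both cases, the maximum of the output over the ball is attained on the boundary.

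A continuous function equal to $1$ at the centre and $0$ on the boundary is therefore at distance at least $1/2$ from every subnetwork. ∎
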